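# ON THE PRICE OF STABILITY IN THE OPTIMAL CONTROL OF A VON KÁRMÁN PLATE BY LARGE PERPENDICULAR LOADS

Claude

*Autonomous unpublished manuscript*

*Summary.* A von Kármán plate with a smooth boundary and subcritical in-plane edge forces is controlled by a perpendicular load of $L^2$-norm at most $K$. The state is required to be stable. If the target is an unstable equilibrium of class $W^{2,\infty}$, the least squared $L^2$-error has the exact order $K^{-2/3}$ as $K\to\infty$, while the $H^1$-error stays away from zero. When no part of the edge is free, we find the asymptotic constant and the wavelength of the wrinkles that optimal states must develop.

In the last part the loads are unrestricted and the target is $tz$, $z\in H^1$. As $t\to\infty$, the least squared $H^1$-error divided by $t^2$ tends to the minimum of an explicit convex functional. All lower bounds apply also to the minimax problem of Bock, Hlaváček and Lovíšek.

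*Key words:* optimal control, von Kármán equations, stability, wrinkling, tension fields.

*AMS Subject classification:* 49J20, 49J45, 74K20, 74G60.

## 1. THE STATE PROBLEM

Bock, Hlaváček and Lovíšek [2] controlled a thin plate by loads so large that it may have several equilibria. In their Problem $P_1$ the controller chooses any of these equilibria, and in their Problem $P_2$ the worst one counts. Neither problem asks whether the plate would stay in the equilibrium concerned. Positivity of the linearized state operator is proved in [2, (3.26)] only for small loads.

We ask how much accuracy is lost when stability is demanded, and whether larger loads can make up for the loss. The answers are Theorems 3.1 and 4.1. Recent work on control with several equilibria treats other questions, such as optimality conditions at singular states [14] or shape optimization of the energy gap between branches [9]. We know of no earlier estimate of this loss.

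We use the setting of [2], but with a smooth boundary. Let $\Omega\subset\mathbb R^2$ be a bounded simply connected domain with a $C^\infty$ boundary $\Gamma=\bar\Gamma_1\cup\bar\Gamma_2\cup\bar\Gamma_3$. The plate is clamped on $\Gamma_1$, simply supported on $\Gamma_2$ and free on $\Gamma_3$. Elastic supports are allowed on $\Gamma_2$ and $\Gamma_3$. The deflection $y$ and the stress function $\Phi$ satisfy

$$\Delta^2y=[\Phi,y]+v,\qquad \Delta^2\Phi=-[y,y],\qquad \Phi-F\in H^2_0(\Omega).$$

Here $[y,w]=y_{11}w_{22}+y_{22}w_{11}-2y_{12}w_{12}$, and the given biharmonic function $F\in H^2(\Omega)$ represents the in-plane edge forces.

The norms of $L^2$, $L^\infty$ and $H^1$ are denoted by $|\cdot|_0$, $|\cdot|_\infty$ and $\|\cdot\|_1$, and $c$ stands for various positive constants. Let $V$ be the closure in $H^2(\Omega)$ of

$$\mathscr V=\{w\in C^\infty(\bar\Omega)\mid w=|\nabla w|=0\text{ on }\Gamma_1,\ w=0\text{ on }\Gamma_2\}.$$

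As in [2], $V$ carries the scalar product

$$((y,w))=\int_\Omega\big(\Delta y\,\Delta w-(1-\mu)[y,w]\big)\,dx+a(y,w).$$

Here $\mu$ is the Poisson ratio and $a$ is the nonnegative boundary form of the elastic supports. The associated norm $\|\cdot\|$ is assumed to be equivalent to that of $H^2(\Omega)$.

For symmetric matrix fields we write $\langle X,Y\rangle=\int_\Omega X:Y\,dx$, and $\odot$ is the symmetrized tensor product. Put

$$S\psi=\begin{pmatrix}\psi_{22}&-\psi_{12}\\-\psi_{12}&\psi_{11}\end{pmatrix}.$$

Let $\mathcal P$ be the $L^2$-orthogonal projection onto $\{S\psi\mid\psi\in H^2_0(\Omega)\}$. Whenever $\nabla y\odot\nabla w\in L^2$, define

$$\sigma(y,w)=\mathcal P(\nabla y\odot\nabla w),\qquad \sigma(y)=\sigma(y,y).$$

Since $\int_\Omega\Delta\psi\,dx=0$ for $\psi\in H_0^2(\Omega)$, we have $\mathcal PI=0$. Integration by parts gives

$$\langle \nabla y\odot\nabla w,S\psi\rangle=-\int_\Omega y\,[w,\psi]\,dx=-\int_\Omega\psi\,[y,w]\,dx\tag{1.1}$$

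for $y,w\in H^2(\Omega)$ and $\psi\in H^2_0(\Omega)$. Thus $\sigma(y,w)=S\psi$, where $\psi\in H_0^2(\Omega)$ solves $\Delta^2\psi=-[y,w]$. In particular, $\sigma(y)$ is the membrane stress caused by the deflection $y$.

The state equation [2, (1.18)] reads

$$\mathscr F(y)\equiv y-Ly+C(y)=Mv,\tag{1.2}$$

where, for all $\varphi\in V$,

$$((Ly,\varphi))=-\langle SF,\nabla y\odot\nabla\varphi\rangle,\qquad ((C(y),\varphi))=\langle\sigma(y),\sigma(y,\varphi)\rangle,\qquad ((Mv,\varphi))=(v,\varphi)_0 .$$

The operator $L$ is compact and selfadjoint. Throughout we assume the subcriticality condition [2, (1.19)]: for some $\alpha\in(0,1]$,

$$b(w)\equiv((w-Lw,w))\ge\alpha\|w\|^2\quad\forall w\in V.\tag{1.3}$$

**Lemma 1.1.** (i) *For $y\in H^1(\Omega)$ and $w\in W^{2,\infty}(\Omega)$,*

$$|\sigma(y,w)|_0\le c|y|_0|D^2w|_\infty .\tag{1.4}$$

(ii) *For $y,w\in V$,*

$$|\sigma(y,w)|_0\le c\min\{|y|_\infty,\|y\|_1\}\,\|w\|.\tag{1.5}$$

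(iii) *$\mathcal P$ is bounded from $W^{1,4}(\Omega)$ into $C(\bar\Omega)$.*

(iv) *For $w\in V$ the field $\sigma(w)$ is continuous on $\bar\Omega$, and $|\sigma(w)|_\infty\le c\|w\|^2$.*

Proof. For $\psi\in C_0^\infty(\Omega)$, the first equality in (1.1) holds also under the assumptions of (i). It gives (1.4) and the bound by $|y|_\infty$ in (1.5).

The bracket $[w,\psi]$ is the sum of the Jacobians of the pairs $(w_1,\psi_2)$ and $(\psi_1,w_2)$. Extend $y,w$ to $\mathbb R^2$. The bound by $\|y\|_1$ then follows from Wente's inequality ([15], [5]),

$$\Big|\int_{\mathbb R^2}f\det(\nabla g,\nabla h)\,dx\Big|\le c|\nabla f|_0|\nabla g|_0|\nabla h|_0 .$$

If $X\in W^{1,4}$, then $\mathcal PX=S\psi$, where $\psi$ solves the homogeneous Dirichlet problem for $\Delta^2$ with a right-hand side in $W^{-1,4}$. By the $L^p$ theory ([1], [8, Chapt. 2]), $\|\psi\|_{W^{3,4}}\le c\|X\|_{W^{1,4}}$. This proves (iii).

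The theorem of Favini, Horn, Lasiecka and Tataru ([7]; see also [4, Sect. 1.4]) states that the solution $\psi\in H^2_0(\Omega)$ of $\Delta^2\psi=[y,w]$ satisfies $\|\psi\|_{W^{2,\infty}}\le c\|y\|_{H^2}\|w\|_{H^2}$ for all $y,w\in H^2(\Omega)$. This gives the bound in (iv). Continuity follows from (iii) for $w\in\mathscr V$, and then by density. Q.E.D.

We fix a function $\varrho\in C^\infty(\bar\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(x,\Gamma)$ near $\Gamma$. We also fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

## 2. OPTIMAL CONTROL PROBLEMS WITH A STABILITY CONSTRAINT

The solutions of (1.2) are the critical points of the energy

$$E_v(y)=\tfrac12b(y)+\tfrac14|\sigma(y)|_0^2-(v,y)_0 .$$

We call a solution *stable* if the second variation of $E_v$ is nonnegative at it. (The word has a different meaning in [2, Remark 4.1].) Let

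$$\mathscr Y(v)\supset\mathscr Y_s(v)\supset\mathscr Y_m(v)$$

be the sets of all solutions, of stable solutions, and of global minimizers of $E_v$. The last set is nonempty, because $E_v$ is coercive and weakly lower semicontinuous.

For a target $z$ we use the cost functionals of [2, Remark 4.3]:

$$\mathscr I_0(y)=|y-z|_0^2,\qquad \mathscr I_1(y)=\|y-z\|_1^2,\qquad \mathscr I_2(y)=|y-z|_\infty .$$

Let $U_K=\{v\in L^2(\Omega)\mid |v|_0\le K\}$ for $0<K\le\infty$. For a cost functional $\mathscr I$ we introduce two problems.

**Optimal Control Problem $P_s$:** to determine

$$J_s(\mathscr I,K)=\inf_{v\in U_K}\ \inf_{y\in\mathscr Y_s(v)}\mathscr I(y).$$

**Optimal Control Problem $P_m$:** to determine

$$J_m(\mathscr I,K)=\inf_{v\in U_K}\ \sup_{y\in\mathscr Y_m(v)}\mathscr I(y).$$

Replacing $\mathscr Y_s(v)$ and $\mathscr Y_m(v)$ by $\mathscr Y(v)$ gives the values $J_1$ and $J_2$ of Problems $P_1$ and $P_2$ of [2]. Clearly

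$$J_1\le J_s\le J_m\le J_2 .\tag{2.1}$$

Let $\mathscr G$ be the cone of positive semidefinite matrix fields in $L^2$, and put $m(G)=\int_\Omega\operatorname{tr}G\,dx$. For $y,w\in V$, $G\in\mathscr G$ and $i\in\{s,m\}$ define

$$d^s_y(w)=|\sigma(y,w)|_0,\qquad d^m_y(w)=\min_{\tau\in\mathbb R}|\sigma(y,w)+\tau\sigma(w)|_0,$$

$$Q^i_{y,G}(w)=b(w)+\langle\sigma(w),\nabla y\otimes\nabla y+G\rangle+2d^i_y(w)^2,\qquad Q_y^i=Q^i_{y,0}.$$

The expression $Q^i_{y,G}(w)$ is homogeneous of degree two in $w$ and affine in $G$. Moreover, $Q^m_{y,G}\le Q^s_{y,G}$. We call $Q^i_{y,G}$ *coercive* if it has a positive lower bound on the unit sphere of $V$.

**Lemma 2.1.** *Let $y\in\mathscr Y(v)$. Then $y\in\mathscr Y_i(v)$ if and only if $Q^i_y\ge0$ on $V$. If $Q^m_y$ is coercive, then $\mathscr Y_m(v)=\{y\}$. Further, for any $z,\eta,w\in V$,*

$$\big|Q^i_{z+\eta}(w)-Q^i_{z,\nabla\eta\otimes\nabla\eta}(w)\big|\le R_\eta(w),\tag{2.2}$$

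*where*

$$R_\eta(w)=2|\langle\sigma(w),\sigma(z,\eta)\rangle|+4|\sigma(z,w)|_0|\sigma(\eta,w)|_0+2|\sigma(\eta,w)|_0^2 .$$

Proof. Expanding the energy and using (1.2), we get

$$E_v(y+\tau w)-E_v(y)=\tfrac{\tau^2}2\Big(b(w)+\langle\sigma(w),\nabla y\otimes\nabla y\rangle+2\big|\sigma(y,w)+\tfrac\tau2\sigma(w)\big|_0^2\Big).$$

This proves the first two assertions. The estimate (2.2) follows from $|d^i_{z+\eta}(w)-d^i_z(w)|\le|\sigma(\eta,w)|_0$ and $d^i_z(w)\le|\sigma(z,w)|_0$. Q.E.D.

Let $\mathbb B$ be the closed unit ball of $V$ with the weak topology, which is a compact metrizable space. The imbedding $V\subset W^{1,4}(\Omega)$ is compact. Hence $w\mapsto\sigma(w)$ and $w\mapsto\sigma(y,w)$, for fixed $y\in V$, are continuous from $\mathbb B$ into $L^2$.

**Lemma 2.2.** *Let $r_n\in C(\mathbb B)$ be uniformly bounded and tend to zero pointwise. For every $\delta>0$ and every $n_0$, some finite convex combination of the $r_n$, $n\ge n_0$, is bounded by $\delta$ in absolute value.*

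Proof. By the Riesz representation theorem and dominated convergence, $r_n\rightharpoonup0$ weakly in $C(\mathbb B)$. Now apply Mazur's theorem. Q.E.D.

We call $G\in\mathscr G$ *elementary* if it is a finite sum $\sum_j a_j^2\,\xi_j\otimes\xi_j$, with $a_j\in C_0^\infty(\Omega)$ and pairwise nonparallel unit vectors $\xi_j$. Such fields are dense in $\mathscr G$. To see this, approximate by simple functions, diagonalize their values, smooth the coefficients and rotate the vectors slightly.

**Lemma 2.3.** *Let $G$ be elementary, let $z\in V$, and put*

$$\eta_k=\sqrt2\,k^{-1}\sum_ja_j\sin(k\,\xi_j\cdot x),\qquad y_k=z+\eta_k .$$

*As $k\to\infty$, we have $|D^p\eta_k|_\infty=O(k^{p-1})$ for every $p\ge 0$, and*

$$k^2|\eta_k|_0^2\to m(G),\qquad k^{-6}|\Delta^2\eta_k|_0^2\to m(G),\qquad |\nabla y_k|_0^2\to|\nabla z|_0^2+m(G).\tag{2.3}$$

*Uniformly for $\|w\|\le1$,*

$$\langle\sigma(w),\nabla y_k\otimes\nabla y_k\rangle\to\langle\sigma(w),\nabla z\otimes\nabla z+G\rangle,\qquad |\sigma(y_k,w)-\sigma(z,w)|_0\to0.\tag{2.4}$$

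*Consequently $Q^i_{y_k}\to Q^i_{z,G}$ uniformly on $\mathbb B$.*

Proof. We have

$$\nabla\eta_k=\sqrt2\sum_j a_j\xi_j\cos(k\xi_j\cdot x)+O(k^{-1}),\qquad \Delta^2\eta_k=k^4\eta_k+O(k^2).$$

The products $2\cos(k\xi_j\cdot x)\cos(k\xi_l\cdot x)$ and $2\sin(k\xi_j\cdot x)\sin(k\xi_l\cdot x)$ tend weakly to $\delta_{jl}$. This gives (2.3), and also $\nabla y_k\otimes\nabla y_k\rightharpoonup\nabla z\otimes\nabla z+G$ in $L^2$. The first limit in (2.4) is uniform because $\sigma(\mathbb B)$ is compact in $L^2$. The second follows from (1.5), since $|\eta_k|_\infty\to0$. Q.E.D.

Remark 2.1. Absorbing a semidefinite strain by fine corrugations is the device of Nash and Kuiper. For the von Kármán strain it appears in [6] and [11]. An imposed in-plane strain is used directly as a control in [10]. Here it has to be produced by the perpendicular load.

## 3. A FIXED TARGET AND LARGE ADMISSIBLE LOADS

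For $z\in V\cap W^{1,\infty}(\Omega)$ and $i\in\{s,m\}$ we introduce a convex problem. It asks for the least amount of wrinkling that stabilizes the shape $z$.

**Extremal Problem $R_i$:** to determine

$$\omega_i(z)=\inf\{m(G)\mid G\in\mathscr G,\ Q^i_{z,G}\ge0\text{ on }V\}.$$

For $i=s$ the constraint is a linear operator inequality. Since $\mathcal PI=0$, the field $G_0=|\nabla z|_\infty^2I-\nabla z\otimes\nabla z\in\mathscr G$ satisfies

$$Q^i_{z,G_0}(w)\ge\alpha\|w\|^2 .\tag{3.1}$$

Hence $\omega_s(z)\le\omega_m(z)<\infty$.

**Lemma 3.1.** (i) *$\omega_i(z)=0$ if and only if $Q^i_z\ge0$.*

(ii) *For every $\delta>0$ there is an elementary $G$ such that $0<m(G)\le\omega_i(z)+\delta$ and $Q^i_{z,G}$ is coercive.*

(iii) *If $\eta_n\in V$, $\eta_n\rightharpoonup0$ in $H^1(\Omega)$ and $Q^i_{z+\eta_n}\ge0$, then $\liminf|\nabla\eta_n|_0^2\ge\omega_i(z)$.*

Proof. (i) If $Q^i_z\ge0$, take $G=0$. If $Q^i_z(w)<0$ for some $w$, every admissible $G$ satisfies $-Q^i_z(w)\le|\sigma(w)|_\infty\,m(G)$, and $|\sigma(w)|_\infty$ is finite by Lemma 1.1.

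(ii) Let $G'$ be admissible and nearly optimal, and let $\theta>0$ be small. By (3.1), the field $(1-\theta)G'+\theta G_0$ gives a coercive expression. Coercivity survives small changes of the field in $L^2$, so we may pass to a nearby nonzero elementary field.

(iii) We may assume that $|\nabla\eta_n|_0^2$ converges. By (1.5), the functions $R_{\eta_n}\in C(\mathbb B)$ are uniformly bounded. For $w\in\mathscr V$, (1.4) gives $\sigma(\eta_n,w)\to0$. By (1.5) and density, the same holds for every $w\in V$, including $w=z$. Thus $R_{\eta_n}\to0$ pointwise.

Given $\delta$ and $n_0$, Lemma 2.2 and (2.2) provide a convex combination $G$ of the fields $\nabla\eta_n\otimes\nabla\eta_n$, $n\ge n_0$, with $Q^i_{z,G}(w)\ge-\delta\|w\|^2$. By (3.1), the field $(\alpha G+\delta G_0)/(\alpha+\delta)$ is admissible in Problem $R_i$. Let $n_0\to\infty$ and $\delta\to0$. Q.E.D.

In the following theorem the target is itself an equilibrium, so that $J_1=0$ for all large $K$. Every $z\in C_0^\infty(\Omega)$ is such a target.

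**Theorem 3.1.** *Let (1.3) hold, let $i\in\{s,m\}$, and let $z\in V\cap W^{2,\infty}(\Omega)$ satisfy $z\in\mathscr Y(v_z)\setminus\mathscr Y_i(v_z)$ for some $v_z\in L^2(\Omega)$. Then $\omega=\omega_i(z)$ is positive, and the following assertions hold.*

(i) *For all sufficiently large finite $K$,*

$$c^{-1}K^{-2/3}\le J_i(\mathscr I_0,K)\le cK^{-2/3},\qquad c^{-1}K^{-1/3}\le J_i(\mathscr I_2,K)\le cK^{-1/3}.$$

*On the other hand, $J_i(\mathscr I_1,\infty)>0$.*

(ii) *If $\Gamma_3=\emptyset$, then*

$$\lim_{K\to\infty}K^{2/3}J_i(\mathscr I_0,K)=\omega^{4/3}.\tag{3.2}$$

(iii) *Let $\Gamma_3=\emptyset$, and let $v_K\in U_K$, $y_K\in\mathscr Y_i(v_K)$ satisfy $K^{2/3}\mathscr I_0(y_K)\to\omega^{4/3}$. Put $\eta=y_K-z$ and $k=(K^2/\omega)^{1/6}$. Then, as $K\to\infty$,*

$$|\nabla\eta|_0^2\to\omega,\qquad k^2|\eta|_0^2\to\omega,\qquad |k^{-1}\Delta\eta+k\eta|_0\to0,\qquad |k^{-3}v_K-k\eta|_0\to0 .$$

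The last assertion says that the optimal state and the optimal load oscillate, to leading order, with the single wavelength $2\pi/k$.

Proof. Lemmas 2.1 and 3.1 (i) give $\omega>0$. If $J_i(\mathscr I_1,\infty)$ were zero, Lemma 3.1 (iii) would give $\omega=0$. So it is positive.

*Upper bounds.* Take $G$ from Lemma 3.1 (ii) and $y_k=z+\eta_k$ from Lemma 2.3. For large $k$, $Q^i_{y_k}$ is coercive. Since $\eta_k$ has compact support, integration by parts and (1.1) show that $y_k\in\mathscr Y(v_k)$, where

$$v_k=v_z+\Delta^2\eta_k-[F,\eta_k]-\sigma(y_k):D^2y_k+\sigma(z):D^2z .$$

The gradients $\nabla y_k$ are uniformly bounded, so $\sigma(y_k)$ is bounded in $L^2$. Therefore

$$|v_k|_0=|\Delta^2\eta_k|_0+O(k)=k^3\big(m(G)^{1/2}+o(1)\big).$$

Choose $k$ so that $(1+\delta)k^3m(G)^{1/2}=K$. Then $v_k\in U_K$ for large $K$. By Lemma 2.1, $y_k$ is stable if $i=s$, and it is the only minimizer of $E_{v_k}$ if $i=m$. Consequently

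$$J_i(\mathscr I_2,K)\le|\eta_k|_\infty\le cK^{-1/3},\qquad \limsup_{K\to\infty} K^{2/3}J_i(\mathscr I_0,K)\le(1+\delta)^{2/3}(\omega+\delta)^{4/3}.$$

Here $\delta>0$ is arbitrary.

*Lower bounds.* Consider a sequence $K\to\infty$ and couples $v\in U_K$, $y\in\mathscr Y_i(v)$; we omit the index. Put $\eta=y-z$ and $\varepsilon=|\eta|_0$, and suppose that $K\varepsilon^3\to\ell<\infty$. It suffices to prove that $\ell\ge c^{-1}\omega^2$ in general, and $\ell\ge\omega^2$ if $\Gamma_3=\emptyset$. The lower bound for $\mathscr I_2$ then follows from $\mathscr I_0\le|\Omega|\,\mathscr I_2^2$.

Testing (1.2) with $\eta$, we obtain

$$(v,\eta)_0=\|\eta\|^2-((L\eta,\eta))+((z-Lz,\eta))+\langle\sigma(y),\sigma(y)-\sigma(y,z)\rangle .$$

The last term is at least $-\frac14|\sigma(y,z)|_0^2$. This is bounded by (1.4), because $\varepsilon\to0$. Compactness of $L$ gives $|((L\eta,\eta))|\le\delta\|\eta\|^2+c_\delta\varepsilon^2$ for every $\delta>0$. Hence, for every $\delta>0$,

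$$(1-\delta)\|\eta\|^2\le(v,\eta)_0+c_\delta\le K\varepsilon+c_\delta .\tag{3.3}$$

The interpolation inequality $|\nabla\eta|_0^2\le c\,\varepsilon\|\eta\|$ now yields $\limsup|\nabla\eta|_0^4\le c\ell$. In particular $\eta\rightharpoonup0$ in $H^1(\Omega)$, and Lemma 3.1 (iii) gives

$$\liminf|\nabla\eta|_0^2\ge\omega.\tag{3.4}$$

This proves (i).

Now let $\Gamma_3=\emptyset$, so that $\eta=0$ on $\Gamma$. Then

$$|\nabla\eta|_0^2=-(\eta,\Delta\eta)_0\le\varepsilon|\Delta\eta|_0,\qquad \int_\Omega[\eta,\eta]\,dx=\int_\Gamma\kappa|\nabla\eta|^2ds,$$

where $\kappa$ is the curvature of $\Gamma$. The form $a$ is nonnegative, and the trace of the gradient is a compact map $V\to L^2(\Gamma)$. Therefore $|\Delta\eta|_0^2\le(1+\delta)\|\eta\|^2+c_\delta\varepsilon^2$. Together with (3.3), this gives, for every $\delta\in(0,1)$,

$$(1-\delta)|\nabla\eta|_0^4\le(1-\delta)\varepsilon^2|\Delta\eta|_0^2\le\varepsilon^2(v,\eta)_0+c_\delta\varepsilon^2\le K\varepsilon^3+c_\delta\varepsilon^2 .\tag{3.5}$$

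By (3.4), $\ell\ge\omega^2$, which proves (ii).

In the situation of (iii) we have $\ell=\omega^2$ and $k^2\varepsilon^2\to\omega$. By (3.4) and (3.5), each of

$$|\nabla\eta|_0^2,\qquad k^{-2}|\Delta\eta|_0^2,\qquad k^{-2}(v,\eta)_0$$

tends to $\omega$. Also $k^{-6}|v|_0^2\le\omega$. Expanding the squares of the last two norms in (iii) shows that they tend to zero. Q.E.D.

By (2.1), the lower bounds hold for Problem $P_2$ as well. For a clamped plate they have the right order.

**Theorem 3.2.** *Let $\Gamma=\Gamma_1$, and let the assumptions of Theorem 3.1 hold with $i=m$. Then the two-sided estimates of Theorem 3.1 (i) hold also for $J_2$.*

Proof. Put $\lambda=|\nabla z|^2_\infty$ and, for small $\varepsilon>0$,

$$\phi=\tfrac12\lambda|x|^2\big(1-\chi(\varepsilon\log(1/\varrho))\big)\in C_0^\infty(\Omega).$$

Then $|S\phi-\lambda I|\le c\varepsilon\varrho^{-2}$. Hardy's inequality gives $\int_\Omega\varrho^{-2}|\nabla w|^2dx\le c\|w\|^2$ on $V=H_0^2(\Omega)$. Hence, for small $\varepsilon$,

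$$\langle S\phi,\nabla w\otimes\nabla w\rangle\ge\lambda|\nabla w|_0^2-\tfrac\alpha2\|w\|^2\ge|\sigma(z,w)|_0^2-\tfrac\alpha2\|w\|^2 .$$

The field $G=G_0+S\phi+|S\phi|_\infty I$ belongs to $\mathscr G$, and $\mathcal P(\nabla z\otimes\nabla z+G)=S\phi$. Replace $G$ by a nearby nonzero elementary field and apply (2.4). For large $k$ we obtain

$$b(w)+\langle\sigma(w),\sigma(y_k)\rangle-|\sigma(y_k,w)|_0^2\ge\tfrac\alpha4\|w\|^2\quad\forall w\in V.$$

If $\mathscr F(y_k+w)=\mathscr F(y_k)$, testing with $w$ gives

$$0=b(w)+\langle\sigma(w),\sigma(y_k)\rangle+\big|\sigma(w)+\tfrac32\sigma(y_k,w)\big|_0^2-\tfrac14|\sigma(y_k,w)|_0^2 .$$

Thus $w=0$, that is, $\mathscr Y(v_k)=\{y_k\}$. The upper bounds follow as in Theorem 3.1. Q.E.D.

## 4. A LARGE TARGET AND UNRESTRICTED LOADS

No load can remove the error in the slopes. We now compute this error for large targets.

Let $\Psi=C^2(\bar\Omega)\cap H^2_0(\Omega)$, and put

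$$\mathscr T=\{T=I+S\psi\mid\psi\in\Psi,\ T\ge0\text{ in }\Omega\}.$$

These are the continuous equilibrated stress fields without compression that balance a unit normal traction on the edge. For $u\in H^1(\Omega)$ define

$$N(u)=\sup_{T\in\mathscr T}\langle T,\nabla u\otimes\nabla u\rangle,\qquad W(u)=N(u)-|\nabla u|_0^2\in[0,\infty].$$

The functional $N$ is convex and weakly lower semicontinuous. It is finite for Lipschitz $u$, because $m(T)=2|\Omega|$.

For any $\psi\in\Psi$, the fields $I\pm\varepsilon S\psi$ belong to $\mathscr T$ when $\varepsilon$ is small. So (1.1) shows that

$$W(u)=0\iff[u,u]=0\qquad\text{for }u\in H^2(\Omega).\tag{4.1}$$

Let $\mathscr H$ be the closure of $V$ in $H^1(\Omega)$, and put $\chi_\delta=\chi(\varrho/\delta)$.

Tension in the interior could be balanced by compression in a thin layer along the edge, as in the proof of Theorem 3.2. The first lemma is what excludes this at the scale we need.

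**Lemma 4.1.** *For small $\delta>0$ we have $\mathcal P(\chi_\delta^2I)\le c\,\delta^{1/4}I$ on $\bar\Omega$.*

Proof. Let $g''=1-\chi^2$ with $g(0)=g'(0)=0$, so that $0\le g'\le2$ on $[0,\infty)$. The function $\phi=\delta^2g(\varrho/\delta)$ belongs to $\Psi$, and

$$D^2\phi=(1-\chi_\delta^2)\,\nabla\varrho\otimes\nabla\varrho+\delta g'(\varrho/\delta)D^2\varrho .$$

The matrices $S\phi$ and $D^2\phi$ have the same eigenvalues, so $S\phi\ge-c\delta I$. Since $|\nabla\varrho|=1$ wherever $\chi_\delta\neq1$,

$$\Delta\phi=1-\chi_\delta^2+h,\qquad h=\delta g'(\varrho/\delta)\Delta\varrho .$$

We have $|h|\le c\delta$ and $|\nabla h|\le c(1-\chi_\delta^2)+c\delta$. Hence $\|h\|_{W^{1,4}}\le c\delta^{1/4}$.

For $\psi\in H_0^2(\Omega)$ we have $\langle S\phi,S\psi\rangle=(\Delta\phi,\Delta\psi)_0$, which means that $\mathcal P(\Delta\phi\,I)=S\phi$. Therefore $\mathcal P(\chi_\delta^2I)=\mathcal P(hI)-S\phi$. It remains to apply Lemma 1.1 (iii). Q.E.D.

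**Lemma 4.2.** *Let $t_n\to\infty$, $y_n\in V$ and $Q^s_{y_n}\ge0$. Suppose that $u_n=y_n/t_n\rightharpoonup u$ in $H^1(\Omega)$. Then $[u_n,u_n]\to0$ in the sense of distributions, and*

$$\liminf|\nabla u_n|_0^2\ge N(u).$$

No assumption is made here on the loads or on the energies.

Proof. It suffices to consider subsequences along which $\nabla u_n\otimes\nabla u_n$ converges weakly* to a positive semidefinite matrix measure $\nu$ on $\bar\Omega$. By weak lower semicontinuity, $\nu\ge\nabla u\otimes\nabla u\,dx$. For symmetric fields $X$ of class $C_0^\infty(\Omega)$ put

$$\Lambda(X)=\int_{\bar\Omega}\mathcal PX:d\nu .$$

Let $w\in C_0^\infty(\Omega)$. By (1.4), $\sigma(u_n,w)\to\sigma(u,w)$ in $L^2$. Dividing $Q^s_{y_n}(w)\ge0$ by $t_n^2$ and passing to the limit, we find

$$\Lambda(\nabla w\otimes\nabla w)+2|\sigma(u,w)|_0^2\ge0.\tag{4.2}$$

For $q\in C_0^\infty(\Omega)$ and a unit vector $\xi$, take $w_k=k^{-1}q\cos(k\xi\cdot x)$ and $\tilde w_k=k^{-1}q\sin(k\xi\cdot x)$. They satisfy

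$$\nabla w_k\otimes\nabla w_k+\nabla\tilde w_k\otimes\nabla\tilde w_k=q^2\xi\otimes\xi+k^{-2}\nabla q\otimes\nabla q .$$

For every $u'\in C^\infty(\bar\Omega)$, (1.4) gives

$$|\sigma(u,w_k)|_0\le|\nabla w_k|_\infty|\nabla(u-u')|_0+c|w_k|_0|D^2u'|_\infty .$$

Hence $\sigma(u,w_k)\to0$, and likewise $\sigma(u,\tilde w_k)\to0$. Adding (4.2) for $w_k$ and $\tilde w_k$ and letting $k\to\infty$, we obtain

$$\Lambda(q^2\xi\otimes\xi)\ge0.\tag{4.3}$$

Now let $f\in C_0^\infty(\Omega)$ with $|f|\le\frac12$. For small $\delta$, $\chi_\delta=1$ on the support of $f$, so $\chi_\delta^2\pm f=(\chi_\delta\sqrt{1\pm f})^2$. By (4.3) and Lemma 4.1,

$$|\Lambda(f\,\xi\otimes\xi)|\le\Lambda(\chi_\delta^2\,\xi\otimes\xi)\le\Lambda(\chi_\delta^2I)\le c\,\delta^{1/4}\operatorname{tr}\nu(\bar\Omega).$$

Letting $\delta\to0$ shows that $\Lambda=0$. Taking $X=S\psi$, we get

$$\int_\Omega S\psi:d\nu=0\tag{4.4}$$

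for all $\psi\in C_0^\infty(\Omega)$. By (1.1), this is the first assertion.

By mollification, (4.4) holds for compactly supported $\psi\in\Psi$. A general $\psi\in\Psi$ satisfies $|\psi|\le c\varrho^2$ and $|\nabla\psi|\le c\varrho$. The fields $S(\chi_\delta\psi)$ are therefore uniformly bounded, and they tend to $S\psi$ pointwise in $\Omega$. So (4.4) holds for all $\psi\in\Psi$. For $T\in\mathscr T$ we conclude that

$$\lim|\nabla u_n|_0^2=\operatorname{tr}\nu(\bar\Omega)\ge\operatorname{tr}\nu(\Omega)=\int_\Omega T:d\nu\ge\langle T,\nabla u\otimes\nabla u\rangle .$$

Q.E.D.

**Lemma 4.3.** *Let $u\in\mathscr H$, $W(u)<\infty$ and $\delta>0$. There are $\bar u\in V$ and $G\in\mathscr G$ such that*

$$\|\bar u-u\|_1\le\delta,\qquad|\nabla\bar u|_0^2+m(G)\le N(u)+\delta,$$

$$|\langle\sigma(w),\nabla\bar u\otimes\nabla\bar u+G\rangle|\le\delta\|w\|^2\quad\forall w\in V.$$

*If $u\in V$, we may take $\bar u=u$ and $m(G)\le W(u)$.*

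Proof. For a continuous symmetric field $X$ on $\bar\Omega$, let $p(X)$ be the least $\tau\ge0$ such that $X\le\tau I$ everywhere. The functional $p$ is sublinear. If $\psi\in\Psi$ and $\tau>p(S\psi)$, then $I-\tau^{-1}S\psi\in\mathscr T$. Hence

$$-\langle S\psi,\nabla u\otimes\nabla u\rangle\le W(u)\,p(S\psi)\quad\forall\psi\in\Psi .$$

By the Hahn–Banach theorem, the left-hand side extends to a matrix measure $\nu$ on $\bar\Omega$ with $\int X:d\nu\le W(u)p(X)$ for all $X$. Taking $X\le0$ shows that $\nu\ge0$. Taking $X=I$ gives $\operatorname{tr}\nu(\bar\Omega)\le W(u)$. By Lemma 1.1 (iv), each $\sigma(w)$ has the form $S\psi$ with $\psi\in\Psi$. Therefore

$$\langle\sigma(w),\nabla u\otimes\nabla u\rangle+\int_{\bar\Omega}\sigma(w):d\nu=0\quad\forall w\in V.\tag{4.5}$$

Spread the mass of $\nu$ at each point $x$ uniformly over $\Omega\cap B(x,1/n)$. This produces fields $G_n\in\mathscr G$ with $m(G_n)\le W(u)$ that converge weakly* to $\nu$. Choose $u_n\in V$ with $u_n\to u$ in $H^1(\Omega)$, taking $u_n=u$ if $u\in V$. The functions

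$$r_n(w)=\langle\sigma(w),\nabla u_n\otimes\nabla u_n+G_n\rangle$$

are continuous on $\mathbb B$. They are uniformly bounded by Lemma 1.1 (iv), and they tend to zero pointwise by (4.5).

Let $\theta_n$, $n\ge n_0$, be the weights given by Lemma 2.2, and put

$$\bar u=\sum\theta_nu_n,\qquad G=\sum\theta_n\big(G_n+\nabla(u_n-\bar u)\otimes\nabla(u_n-\bar u)\big).$$

Then $\nabla\bar u\otimes\nabla\bar u+G=\sum\theta_n(\nabla u_n\otimes\nabla u_n+G_n)$. All the assertions follow if $n_0$ is large. Q.E.D.

For $z\in H^1(\Omega)$ and $t>0$ we consider the cost functional

$$\mathscr I^t(y)=|\nabla(y-tz)|_0^2+\beta|y-tz|_0^2 .$$

We assume that $\beta>0$, or that $\beta=0$ and $\Gamma_3=\emptyset$. For $\beta=1$ this is $\mathscr I_1$ with the target $tz$.

**Theorem 4.1.** *Let (1.3) hold and let $i\in\{s,m\}$.*

(i) *For every $z\in H^1(\Omega)$,*

$$\lim_{t\to\infty}t^{-2}J_i(\mathscr I^t,\infty)=\min_{u\in\mathscr H}\big\{|\nabla(u-z)|_0^2+\beta|u-z|_0^2+W(u)\big\}.\tag{4.6}$$

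*The minimized functional is convex, and its minimizer is unique if $\beta>0$. For $z\in V$ the minimum is zero if and only if $[z,z]=0$.*

*If $y_t\in\mathscr Y_i(v_t)$ and $t^{-2}\mathscr I^t(y_t)$ tends to this minimum, then every weak $H^1$ cluster point of $y_t/t$ is a minimizer.*

(ii) *For $z\in V\cap W^{1,\infty}(\Omega)$ we have $\omega_i(tz)\le t^2W(z)$ and*

$$\lim_{t\to\infty}t^{-2}\omega_i(tz)=W(z).$$

Proof. (i) The functional in (4.6) equals

$$\mathscr E(u)=N(u)-2(\nabla u,\nabla z)_0+|\nabla z|_0^2+\beta|u-z|_0^2 .$$

It is convex, and strictly so if $\beta>0$. It is weakly lower semicontinuous, coercive on $\mathscr H$ and finite at $0$. Hence it attains its minimum. The criterion for a zero minimum follows from (4.1).

The load $v=0$ has the unique minimizer $y=0$, so $t^{-2}J_i(\mathscr I^t,\infty)$ is bounded. Let $y_t\in\mathscr Y_i(v_t)$ be any states for which $t^{-2}\mathscr I^t(y_t)$ is bounded. Then $y_t/t$ is bounded in $H^1(\Omega)$. Along any sequence $t\to\infty$ with $y_t/t\rightharpoonup u$, Lemma 4.2 gives

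$$\liminf t^{-2}\mathscr I^t(y_t)\ge\mathscr E(u).$$

This proves the lower bound in (4.6) and the assertion on cluster points.

For the upper bound, let $u$ minimize $\mathscr E$ and let $t\ge1$. Apply Lemma 4.3 with $\delta=\alpha/(2t^2)$. Then

$$Q^m_{t\bar u,\,t^2G}(w)\ge\tfrac\alpha2\|w\|^2 .$$

Replace $t^2G$ by a nearby elementary field and apply Lemma 2.3. We obtain $y\in V$ such that

$$Q^m_y\text{ is coercive},\qquad|y-tu|_0<2,\qquad|\nabla y|_0^2<t^2N(u)+1.\tag{4.7}$$

By (2.2), these properties persist in a neighbourhood of $y$ in $V$.

The selfadjoint operator $\mathscr F'(y)$ has the quadratic form $Q^s_y\ge Q^m_y$, so it is invertible. The range of $M$ is dense in $V$, because its orthogonal complement is trivial. By the inverse function theorem, there is a $y_t$ that satisfies (4.7) and solves $\mathscr F(y_t)=Mv_t$ for some $v_t\in L^2(\Omega)$.

By Lemma 2.1, $\mathscr Y_m(v_t)=\{y_t\}$. By (4.7), $y_t/t\rightharpoonup u$ in $H^1(\Omega)$, and

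$$\limsup t^{-2}J_m(\mathscr I^t,\infty)\le\limsup t^{-2}\mathscr I^t(y_t)\le\mathscr E(u).$$

Since $J_s\le J_m$, this proves (4.6).

(ii) Apply Lemma 4.3 with $u=z$ and $\delta=\alpha/t^2$. The field $t^2G$ is admissible in Problem $R_m$ for $tz$. Hence $\omega_s(tz)\le\omega_m(tz)\le t^2W(z)$.

Conversely, Lemmas 3.1 (ii) and 2.3 provide $y_t\in V$ with

$$Q^s_{y_t}\ge0,\qquad|y_t-tz|_0\le1,\qquad|\nabla y_t|_0^2\le t^2|\nabla z|_0^2+\omega_s(tz)+1 .$$

Then $y_t/t\rightharpoonup z$ in $H^1(\Omega)$, and Lemma 4.2 gives $\liminf t^{-2}\omega_s(tz)\ge W(z)$. Q.E.D.

For a circular plate the limit problem can be solved in closed form.

**Theorem 4.2.** *Let $\Omega$ be the unit disc, let $r=|x|$, and let $z\in H^1(\Omega)$ be radial. Then*

$$W(z)=\int_\Omega\Big(\frac1r-1\Big)|\nabla z|^2dx .$$

*If (1.3) holds, $\Gamma_3=\emptyset$ and $\beta=0$, then for $i\in\{s,m\}$*

$$\lim_{t\to\infty}t^{-2}J_i(\mathscr I^t,\infty)=\int_\Omega(1-r)|\nabla z|^2dx .\tag{4.8}$$

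*The only minimizer in (4.6) is then the radial function $u^*$ with $u^*_r=rz_r$ and $u^*=0$ on $\Gamma$.*

Proof. Every $T\in\mathscr T$ equals $S\varphi$, where $\varphi=\frac12r^2+\psi$ is convex and $\varphi_r=1$ on $\Gamma$. Hence $\varphi_r\le1$ in $\Omega$. In polar coordinates $T_{rr}=r^{-1}\varphi_r+r^{-2}\varphi_{\theta\theta}$, so that $\int_0^{2\pi}T_{rr}\,r\,d\theta\le2\pi$. It follows that $N(u)\le\int_\Omega r^{-1}u_r^2\,dx$ for radial $u$.

For $\varepsilon>0$, the function $\varphi=\sqrt{(1+\varepsilon)(r^2+\varepsilon)}-\frac12-\varepsilon$ gives an element $T$ of $\mathscr T$. It is diagonal in the polar frame, and $T_{rr}\to1/r$ as $\varepsilon\to0$. By Fatou's lemma, $N(u)\ge\int_\Omega r^{-1}u_r^2\,dx$ for every $u\in H^1(\Omega)$. This proves the formula for $W(z)$.

If $\Gamma_3=\emptyset$ and $\beta=0$, then $\mathscr H=H_0^1(\Omega)$ and

$$\mathscr E(u)\ge\int_\Omega\frac{(u_r-rz_r)^2}{r}\,dx+\int_\Omega(1-r)z_r^2\,dx,$$

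with equality for radial $u$. The remaining assertions follow. Q.E.D.

Remark 4.1. Take the clamped unit disc and $z=(1-r^2)^2$. Every $tz$ is an equilibrium, so $J_1=0$. The right-hand side of (4.8) equals $\frac{41}{105}|\nabla z|_0^2$. Thus, as $t\to\infty$, the best stable state retains about 39 per cent of the squared slope error of the unloaded plate, however large a load is used. The limit does not depend on the Poisson ratio or on the subcritical edge forces.

Remark 4.2. That fine oscillations exclude compression, as in (4.3), is the principle of tension-field theory [12].

The work closest to this section is that of Tobasco [13] on a curved shell pressed flat by a liquid substrate. It contains the minimization of the mass of a defect measure and its duality with convex Airy potentials. Our $W$ is the analogue of that problem with the opposite sign of the curvature. In [13] the stress vanishes because the energy is small. Lemma 4.2 has no energy bound at its disposal and uses stability alone.

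Optimization over equilibrated semidefinite stress fields, as in the definition of $N$, occurs also in the membrane design problem of Bołbotowski and Bouchitté [3].

Remark 4.3. We have not determined the constant in (3.2) for a plate with a free edge. For Problem $P_2$, the relations (3.2), (4.6) and (4.8) give only lower bounds, and we do not claim that these constants are attained.
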